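# One More Shadow Copy per Faulty Threshold: Limits of Parallel Online Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*— A self-repairing system can try candidate repairs on shadow copies that receive the same inputs as the deployed copy. With one shadow and $m$ candidates, a bandit strategy has regret about $\sqrt{mT}$ over $T$ rounds. If the candidates are unstructured, $k$ shadows save only a factor of about $\sqrt k$, while $m$ grows exponentially with the number of faults.**

**We determine the value of parallelism for a network monitor with $d$ faulty thresholds, each ranging over $\{0,\dots,q\}$. The strategy sees only the shadows' outputs and verdicts, inputs are fixed in advance and cannot be replayed, and a perfect repair need not exist. For fixed $d$, $q\ge12$ and $1\le k\le d+1$, the minimax regret is**
$$\min\left\{\sqrt{q^{u}T},\ T^{(d+u)/(2d+u)}\right\},\qquad u=d+1-k,$$
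**up to factors polylogarithmic in $T$ and $q$. Each added shadow thus removes one fault from the exponent of $q$. In this model, $d+1$ shadows are necessary and sufficient for regret $\sqrt T\,\mathrm{polylog}(T,q)$.**

## I. Introduction

Seshia [1] proposed treating the repair of a reactive system as an online learning problem. A fault model defines $m$ candidate repairs. A duplicate of the system, which we call a *shadow*, tries one repair on each input, and a checker reports whether the result was correct. When the deployed copy fails, it loads the repair currently recommended. The strategy CE3 of [1] has regret $O(\sqrt{mT\ln m})$, close to the lower bound for adversarial bandits [2].

This guarantee is useful only when $m$ is small, and [1] leaves the control of $m$ to future work. Consider its example of a fault model, a wrong constant, applied to its case study, a monitor that drops a packet when any character count is too large. If $d$ entries of the threshold table are suspect, there are $m=(q+1)^d$ repairs. Since the architecture is motivated by spare cores, it is natural to ask how much of this growth further shadows can absorb.

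We answer this question for black-box strategies, with $d$ fixed and $q\ge12$. Our contributions are as follows:

- *A lower bound for each number of shadows:* With $k\le d+1$ runs per packet, the regret is at least a constant multiple of the expression in the abstract. In particular, $d$ shadows cannot achieve $\sqrt T\,\mathrm{polylog}(T,q)$. The bound holds for independent, identically distributed packets on which no repair is perfect.
- *A strategy that matches it:* We attain the bound within a factor $O((\log T)^d\sqrt{\ln m})$ on every input sequence, although the deployed copy is patched only when it fails. For $k\ge2$, the strategy needs only the checker's verdicts.
- *The limit of the original design:* With one shadow and verdicts alone, the regret is $\Omega(\min\{T,\sqrt{mT}\})$ even for this fault model. A polynomial improvement on CE3 therefore requires more feedback.
- *Other decision rules:* For any known Boolean combination of $d$ threshold tests, $2d$ shadows with visible outputs give regret $\sqrt T\,\mathrm{polylog}(T,q)$.

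**Related Work.** Audibert and Bubeck [3] removed the logarithmic gap for unstructured bandits. Avner et al. [4] separated the action that is observed from the one that is paid for. Seldin et al. [5] showed that $k$ observations per round give regret $\sqrt{mT/k}$, up to logarithms. These bounds do not use relations among the actions.

One threshold query per input has been studied extensively. Kleinberg and Leighton [6] found the exponent $2/3$ for posted prices. Okoroafor et al. [7] estimate the distribution function of an adversarial scalar sequence, and we borrow their idea of querying at quantiles of exponential weights. Castiglioni et al. [8] learn a distribution function on a grid of fixed dimension from $\tilde O(\epsilon^{-3})$ independent samples, with one query each. They decompose the domain into boxes one coordinate at a time, as in a range tree [9]. We use such a decomposition too, balancing the weights of repairs where they balance the mass of the data.

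A second query on the same input is known to help. Zuo [10] studies ordered experts under two-point feedback, including threshold losses, and Dai et al. [11] study pricing with two choices. Eldowa et al. [12] use multi-point feedback to exploit similarities that one-point feedback cannot. In convex optimization, Agarwal et al. [13] probe a point and $d$ neighbors, but there two points already give $\sqrt T$ regret. We claim no novelty for the benefit of a second query or for the exponent $2/3$. To our knowledge, the trade-off between $d$ and $k$, its intermediate exponents, and the necessity of $d+1$ runs are new.

## II. Framework

This section fixes the model and states the main result.

### A. Terminology

A *repair* is a vector of thresholds $c\in\{0,\dots,q\}^d$. There are $m=(q+1)^d$ repairs, and we assume $q\ge12$ throughout. A *packet* is a pair $(x,y)$. Here $x\in Q=\{0,\dots,q-1\}^d$ lists the counts of the suspect characters, and $y\in\{0,1\}$ is the correct decision, with $1$ meaning "forward." Under repair $c$, the monitor outputs
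$$h_c(x)=\mathbf 1[x_i<c_i\text{ for all }i].$$
The checker's *verdict* is the cost
$$C(c)=\mathbf 1[h_c(x)\ne y]=y+(1-2y)h_c(x).\tag{1}$$
As in [1], the fault model may be imprecise, so we assume no relation between $x$ and $y$.

The environment fixes $T$ packets in advance. The strategy knows $T$ and may randomize. Round $t$ has three steps:

1) The strategy announces a *recommendation* $\rho_t$ and assigns a repair to each of the $k$ shadows.
2) The deployed copy $\mathcal M$ loads $\rho_t$ if $t=1$ or if it failed in round $t-1$. Otherwise it keeps its repair. We write $M_t$ for the repair it now holds.
3) All copies process packet $t$. The strategy observes the outputs and verdicts of the shadows.

The strategy does not read $x$. It is *verdict-only* if, like CE3, it also ignores the outputs. Following [1], it learns from the shadows alone. Observing $\mathcal M$ as well is worth at most one shadow, since an extra shadow can mirror $\mathcal M$.

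**Definition 1** *The* regret *of a strategy is $\mathbb E\sum_t C_t(M_t)-\min_c\sum_t C_t(c)$, where $C_t$ is the cost on packet $t$. We write $R_k(T)$ for the least worst-case regret achievable with $k$ shadows.*

### B. Overview of Approach

For $1\le k\le d+1$, put
$$u=d+1-k,\qquad \Phi=\min\left\{\sqrt{q^uT},\ T^{(d+u)/(2d+u)}\right\}.$$

**Theorem 1** *There is $\alpha_d>0$, depending only on $d$, such that for all $q\ge12$, $T\ge1$ and $1\le k\le d+1$,*
$$\alpha_d\,\Phi\ \le\ R_k(T)\ \le\ 9(4+\log_2T)^d\sqrt{\ln m}\ \Phi .$$

Both bounds come from one observation. Suppose one shadow forwards a packet, while another, differing from it only in threshold $i$, drops the packet. Then $x_i$ lies between the two thresholds. One forwarding shadow and $k-1$ dropping shadows can confine $k-1$ counts in this way. Away from the boundary of $Q$, no arrangement of $k$ shadows can confine more. The remaining $u$ counts act as noise and determine the regret.

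## III. Parallel Repair: Theoretical Results

### A. Lower Bounds

**Theorem 2** *For $1\le k\le d+1$ and every integer $r$ with $4\le r\le q/3$,*
$$R_k(T)\ \ge\ \min\left\{\frac{T}{16(3r)^d},\ \frac1{192}\sqrt{\frac{r^uT}{3^d8^k}}\right\}.$$

**Theorem 3** *Every verdict-only strategy with one shadow has worst-case regret at least*
$$\min\left\{\frac{T}{8\cdot6^{d}},\ \frac{\sqrt{(q-1)^dT}}{288}\right\}.$$

We first adapt the testing argument of [2] to a copy that is patched on failure.

**Lemma 1** *Let $H$ be a set of at least four repairs, and let $0<\epsilon\le1/6$. Let $D_0$ and $D_c$, for $c\in H$, be distributions on packets such that:*

*(a) under $D_c$, each repair $v$ fails with probability $\frac12-\epsilon\mathbf 1[v=c]$;*

*(b) for every assignment of repairs to shadows, the laws $D_0'$ and $D_c'$ of one round's feedback satisfy $\frac1{|H|}\sum_{c}\mathrm{KL}(D_0'\|D_c')\le\frac1{288T}$.*

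*Then every strategy has regret at least $\epsilon T/8$ on some sequence.*

*Proof:* Let $P_0$ and $P_c$ denote probability when packets are drawn independently from $D_0$ and $D_c$. The strategy's *view* consists of its random seed and all its feedback. By the chain rule, the divergence between the laws of the view is a sum of $T$ one-round divergences, each averaged under $P_0$. Since $P_0$ does not depend on $c$, (b) bounds the mean of this sum over $c$ by $1/288$. Pinsker's and Jensen's inequalities give, for every $t$,
$$\frac1{|H|}\sum_{c\in H}P_c(\rho_t=c)\le\frac1{|H|}+\frac1{24}\le\frac7{24}.$$

If $M_t=c$, then either $\rho_t=c$, or $M_{t-1}=c$ and round $t-1$ succeeded. Each packet is independent of the repair deployed on it, so
$$P_c(M_t=c)\le P_c(\rho_t=c)+\tfrac23P_c(M_{t-1}=c),$$
where the last term is absent for $t=1$. Summing gives $\sum_tP_c(M_t=c)\le3\sum_tP_c(\rho_t=c)$, which is at most $7T/8$ for some $c$. For that $c$,
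$$\mathbb E_c\sum_t\bigl(C_t(M_t)-C_t(c)\bigr)=\epsilon\sum_tP_c(M_t\ne c)\ge\epsilon T/8.$$
Some fixed sequence attains at least this average. ■

To favor a single repair $c\in\{1,\dots,q-1\}^d$, we use the mixed difference
$$\phi_c(x)=\prod_{i=1}^d\bigl(\mathbf 1[x_i=c_i-1]-\mathbf 1[x_i=c_i]\bigr).$$
Summing one coordinate at a time shows that, for every repair $v$,
$$\sum_x\phi_c(x)=0,\qquad\sum_x\phi_c(x)h_v(x)=\mathbf 1[v=c].\tag{2}$$
We write $\phi_c(W)=\sum_{x\in W}\phi_c(x)$. The next lemma limits how much of this perturbation $k$ shadows can see.

**Lemma 2** *Let $3r\le q$, $B=\{0,\dots,3r-1\}^d$ and $H=\{r,\dots,2r-1\}^d$. Fix $k\le d+1$ repairs, and partition $B$ into nonempty cells $W$ according to their outputs. Then*
$$\sum_{c\in H}\sum_W\frac{\phi_c(W)^2}{|W|}\le\frac{8^k}{r^u}.$$

*Proof:* Fix a cell $W$. Its indicator on $B$ is a product of $k$ factors of the form $h_v$ or $1-h_v$. We have $h_vh_{v'}=h_{\min(v,v')}$, with the minimum taken coordinatewise. The product therefore expands into at most $2^k$ terms, each of the form $\pm1$ or $\pm h_v$. By (2), $\sum_c|\phi_c(W)|\le2^k$, and so $\sum_c\phi_c(W)^2\le4^k$.

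Suppose $\phi_c(W)\neq0$ for some $c\in H$. Then $W$ contains a point $x$ with $r-1\le x_i\le2r-1$ for all $i$. We claim that $|W|\ge r^u$.

If all $k$ repairs drop $x$, they drop every $x'\ge x$, and hence $|W|\ge r^d$. Otherwise at most $k-1$ of them drop $x$. For each such repair $v$, mark one coordinate with $x_i\ge v_i$. At least $u$ coordinates remain unmarked. Lowering them changes no output: forwarding is preserved by monotonicity, and dropping is preserved by the marked coordinates. Each unmarked coordinate can take $x_i+1\ge r$ values, which proves the claim.

There are at most $2^k$ cells, and each contributes at most $4^k/r^u$. ■

*Proof of Theorem 2:* Take $B$ and $H$ from Lemma 2, and set
$$\epsilon=\min\left\{\frac1{2|B|},\ \frac1{24}\sqrt{\frac{r^u}{3^d8^kT}}\right\}.$$
Let $D_0$ be uniform on $B\times\{0,1\}$, and let
$$D_c(x,y)=D_0(x,y)+\tfrac\epsilon2(2y-1)\phi_c(x).$$
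This is a distribution with $D_c\ge D_0/2$. Condition (a) of Lemma 1 follows from (1) and (2).

One round's feedback is equivalent to $y$ together with the cell containing $x$. Bounding the divergence by the chi-square distance, we get
$$\mathrm{KL}(D_0'\|D_c')\le\sum_{W,y}\frac{(\epsilon\phi_c(W)/2)^2}{|W|/(4|B|)}=2\epsilon^2|B|\sum_W\frac{\phi_c(W)^2}{|W|}.\tag{3}$$
Since $|B|/|H|=3^d$, Lemma 2 bounds the mean of (3) over $c$ by $2\epsilon^23^d8^k/r^u\le1/(288T)$. Lemma 1 now applies. ■

To obtain the lower bound of Theorem 1, put $r_0=\min\{q/3,T^{1/(2d+u)}\}$ and $r=\max\{4,\lfloor r_0\rfloor\}$. Then $4\le r\le q/3$ and $r_0/2\le r\le4r_0$. Moreover,
$$T/r_0^d\ \ge\ \sqrt{r_0^uT}\ \ge\ 3^{-d/2}\Phi,$$
so Theorem 2 gives the bound.

No number of shadows improves on the order $\sqrt T$. Even if $x$ is revealed, the last sum in (3) equals $2^d$. Lemma 1 then applies with $r=4$ and $\epsilon$ a small multiple of $T^{-1/2}$, where the multiple depends only on $d$.

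*Proof of Theorem 3:* Let $H=\{1,\dots,q-1\}^d$ and $\epsilon=\min\{6^{-d},\frac1{36}\sqrt{|H|/T}\}$. Under $D_0$, let $x=0$ and let $y$ be a fair bit. Under $D_c$, draw from $D_0$ with probability $1-2^d\epsilon$. Otherwise draw $x$ uniformly from the $2^d$ points where $\phi_c\ne0$, and set $y=(1+\phi_c(x))/2$.

Condition (a) again follows from (1) and (2). The verdict on $v$ is a fair bit under both distributions unless $v=c$. In that case the divergence is at most $\epsilon^2/(\frac14-\epsilon^2)\le\frac92\epsilon^2$. Its mean over $c$ is at most $9\epsilon^2/(2|H|)\le1/(288T)$, which is (b). ■

### B. A Matching Repair Strategy

Our strategy, called Probe, is shown in Figure 1. Like CE3, it keeps exponential weights. However, one experiment updates a whole region of the repair space. Its estimates never overstate costs in expectation, a device also used in [14]. It changes its recommendation rarely, following [15], [16].

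---

**Strategy Probe**

Parameters: an integer $n\ge1$ and $\eta>0$.

Initialization: $w_1(c)=1$ for all $c$, and $\rho_1$ is uniform. Throughout, $p_t=w_t/\sum_cw_t(c)$.

At each round $t$:

1) Run the experiment of Lemma 4 with $p=p_t$ and $\sigma=1-2y_t$, obtaining $\hat C_t$.
2) Set $w_{t+1}(c)=w_t(c)\exp(-\eta\hat C_t(c))$.
3) With probability $\min\{1,p_{t+1}(\rho_t)/p_t(\rho_t)\}$, set $\rho_{t+1}=\rho_t$. Otherwise draw $\rho_{t+1}$ in proportion to $\max\{p_{t+1}-p_t,0\}$.

Fig. 1. **The repair strategy.** Recommendations have no effect on the experiments.

---

**Theorem 4** *Let $1\le k\le d+1$, $\Gamma=(2n+2)^d$ and $K=\min\{2^{nu/d},q^u\}$. For a suitable $\eta$, Probe has regret at most*
$$\Gamma\left(2^n\ln m+4\sqrt{KT\ln m}+2^{-n}T\right).\tag{4}$$
*For $k\ge2$, it can be implemented as a verdict-only strategy.*

The proof has three parts. We decompose $h_c(x)$ into boxes, test one box per packet, and analyze the weights.

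**Decomposition into Boxes.** Let $p$ be a positive distribution on repairs. Draw $c$ from $p$ and $U$ uniformly from $(0,1)^d$, and let $\mu$ be the law of $z=c-U$. For $x\in Q$, we have $h_c(x)=\mathbf 1[x<z]$, with the inequality read coordinatewise. Also, $\mu$ has positive density almost everywhere on $J^d$, where $J=[-1,q)$.

Suppose a box $Z$ of positive mass has $i$th side $J$. Its *level-$l$ intervals* in coordinate $i$ are the $2^l$ consecutive half-open intervals that cut $Z$ into parts of equal mass. These intervals form a binary tree as $l$ increases.

We generate pairs of boxes recursively. A call receives boxes $X,Z$ and a sequence $(l_1,\dots,l_{i-1})$. The first call has $X=Z=J^d$ and the empty sequence. If $i=d+1$, the call outputs $(X,Z)$ as an *inner pair* of *shape* $(l_1,\dots,l_d)$. Otherwise, let $n'=n-\sum_{j<i}l_j$, and use the intervals of $Z$ in coordinate $i$ as follows:

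1) For each level-$n'$ interval, replace the $i$th sides of both $X$ and $Z$ by that interval. Output the result as a *boundary pair* of shape $(l_1,\dots,l_{i-1},n',0,\dots,0)$.
2) For each $l=1,\dots,n'$ and each pair of siblings at level $l$, replace the $i$th side of $X$ by the left sibling and that of $Z$ by the right sibling. Recurse with the sequence $(l_1,\dots,l_{i-1},l)$.

Finally, discard pairs with $X\cap Q=\emptyset$. Pairs output by calls with the same sequence form a *group*. There are at most $G=(n+1)^d$ groups, and each has a single shape $l$. We write $|l|=\sum_il_i$, so that $|l|\le n$.

**Lemma 3** *The pairs have the following properties.*

*(i) For $x\in Q$ and $z\in J^d$,*
$$\sum_{\text{inner}}\mathbf 1_X(x)\mathbf 1_Z(z)\ \le\ \mathbf 1[x<z]\ \le\ \sum_{\text{all}}\mathbf 1_X(x)\mathbf 1_Z(z).$$

*(ii) A group of shape $l$ has at most $2^{|l|}$ pairs, each with $\mu(Z)=2^{-|l|}$. Boundary pairs have $|l|=n$.*

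*(iii) For $x\in Q$ and $S\subseteq\{1,\dots,d\}$, at most $\prod_{i\notin S}\min\{2^{l_i},q\}$ pairs of a group satisfy $x_i\in X_i$ for all $i\in S$.*

*Proof:* For (i), consider a call with $i\le d$ whose boxes contain $(x,z)$. There are three cases.

- If $x_i$ and $z_i$ share a level-$n'$ interval, then exactly one of the call's boundary pairs contains $(x,z)$, and no subcall does.
- If they separate at some level up to $n'$ and $x_i<z_i$, then exactly one subcall contains $(x,z)$, and none of the call's boundary pairs does.
- If they separate and $x_i>z_i$, then nothing generated by the call contains $(x,z)$.

Thus at most one pair contains $(x,z)$. If it is an inner pair, then $x<z$. If there is no such pair, then $x\not<z$.

For (ii) and (iii), a pair in a given group is determined by choosing $X_1,\dots,X_d$ in order. Given the earlier choices, the candidates for $X_i$ are at most $2^{l_i}$ disjoint intervals. At most $q$ of them meet $\{0,\dots,q-1\}$, and at most one contains $x_i$. Each choice multiplies the mass of $Z$ by $2^{-l_i}$. ■

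**Testing a Box.** We use the shadows to confine the coordinates in which the box has been cut most finely.

**Lemma 4** *For every positive $p$, there is a random assignment of repairs to the $k$ shadows with the following property. From their outputs and a sign $\sigma\in\{\pm1\}$, one can compute a function $\hat C$ such that, for every fixed $x\in Q$ and $\sigma$,*
$$\mathbb E\hat C(c)\le\sigma h_c(x)\ \text{ for all }c,\qquad\sum_cp(c)\bigl(\sigma h_c(x)-\mathbb E\hat C(c)\bigr)\le\Gamma2^{-n},\tag{5}$$
$$|\hat C|\le\Gamma2^n,\qquad\mathbb E\sum_cp(c)|\hat C(c)|^j\le\Gamma^jK\quad(j=1,2).\tag{6}$$

*Proof:* Select the pair $(X,Z)$ with probability $\mu(Z)/G$. By (ii), these probabilities sum to at most one. With the remaining probability, run arbitrary repairs and set $\hat C=0$.

Write $X\cap Q=\prod_i\{a_i,\dots,b_i-1\}$, where $0\le a_i<b_i\le q$. Let $S$ consist of the $k-1$ coordinates with the largest $l_i$, with ties broken by index. Define a repair $v$ as follows. For $i\in S$, set $v_i=b_i$. For each of the $u$ other coordinates, set $v_i$ to $a_i$ or $b_i$ by an independent fair coin. Let $\chi=(-1)^{|\{i:v_i=a_i\}|}$.

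One shadow runs $v$. For each $i\in S$, another runs $v$ with its $i$th threshold lowered to $a_i$. Let $\xi=1$ if the first shadow forwards and all the others drop, and let $\xi=0$ otherwise. Then
$$\xi=\prod_{i\in S}\mathbf 1[a_i\le x_i<b_i]\ \prod_{i\notin S}\mathbf 1[x_i<v_i].$$
Averaging over the coins gives $\mathbb E[2^u\chi\xi\mid X,Z]=\mathbf 1_X(x)$.

Put $\zeta_Z(c)=\Pr_U(c-U\in Z)$, so that $\sum_cp(c)\zeta_Z(c)=\mu(Z)$. Let $s=0$ if the pair is a boundary pair and $\sigma=1$, and let $s=\sigma$ otherwise. Our estimate is
$$\hat C(c)=\frac{2^uG}{\mu(Z)}\,s\,\chi\,\xi\,\zeta_Z(c).$$
Its mean is $\sum_{\text{all}}s\,\mathbf 1_X(x)\zeta_Z(c)$.

Average (i) over $U$. For $\sigma=1$, the mean of $\hat C(c)$ is the resulting lower bound on $h_c(x)$. For $\sigma=-1$, it is the negative of the upper bound. In both cases,
$$0\le\sigma h_c(x)-\mathbb E\hat C(c)\le\sum_{\text{boundary}}\mathbf 1_X(x)\zeta_Z(c).$$
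By (iii), at most one pair per group has $x\in X$. The $p$-average of the right side is therefore at most $G2^{-n}$. This proves (5).

The first bound in (6) holds because $2^uG\le\Gamma$ and $\mu(Z)\ge2^{-n}$. For the second, call a pair *active* if $x_i\in X_i$ for all $i$ in its set $S$. Only active pairs can give $\xi=1$. The $u$ smallest entries of a shape sum to at most $nu/d$, so by (iii) each group has at most $K$ active pairs. Using $\zeta_Z^j\le\zeta_Z$, we obtain
$$\mathbb E\sum_cp(c)|\hat C(c)|^j\le\sum_{\text{active}}\frac{\mu(Z)}G\left(\frac{2^uG}{\mu(Z)}\right)^{j}\mu(Z)\le(2^uG)^jK.\qquad■$$

**From Estimates to Deployment.** We state the last step for a general experiment, since Section IV reuses it.

**Lemma 5** *Suppose that, for every positive $p$ and every packet, the estimate in Figure 1 satisfies*
$$\mathbb E\hat C(c)\le C(c)-\theta\ \text{ for all }c,\qquad\sum_cp(c)\bigl(C(c)-\theta-\mathbb E\hat C(c)\bigr)\le\beta,$$
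*where $\theta$ depends only on the packet. Suppose also that $\eta|\hat C|\le1$ and $\mathbb E\sum_cp(c)|\hat C(c)|^j\le V$ for $j=1,2$. Then*
$$\mathbb E\sum_tC_t(\rho_t)-\min_c\sum_tC_t(c)\le\frac{\ln m}\eta+\eta VT+\beta T,\tag{7}$$
*and the recommendation changes at most $2\eta VT$ times in expectation. The regret of $\mathcal M$ is at most the sum of these two bounds.*

*Proof:* Let $W_t=\sum_cw_t(c)$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,
$$\ln\frac{W_{t+1}}{W_t}\le-\eta\sum_cp_t(c)\hat C_t(c)+\eta^2\sum_cp_t(c)\hat C_t(c)^2 .$$
For any fixed $c^*$, we also have $\ln(W_{T+1}/W_1)\ge-\eta\sum_t\hat C_t(c^*)-\ln m$. Conditional on all the weights, Step 3 gives $\rho_t$ the law $p_t$. Combining the two inequalities and taking expectations yields (7), as the terms $\theta$ cancel.

Step 3 changes the recommendation with probability $\frac12\|p_{t+1}-p_t\|_1$. Put $\tilde p=p_te^{-\eta\hat C_t}$. Then $\|p_{t+1}-\tilde p\|_1=|1-\sum_c\tilde p(c)|\le\|\tilde p-p_t\|_1$. Since $|e^{-a}-1|\le2|a|$ for $|a|\le1$,
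$$\tfrac12\|p_{t+1}-p_t\|_1\le\|\tilde p-p_t\|_1\le2\eta\sum_cp_t(c)|\hat C_t(c)|.$$
This bounds the expected number of changes.

Finally, consider a maximal stretch of rounds with the same recommendation. After its first failure in the stretch, $\mathcal M$ holds that recommendation until the stretch ends. It therefore fails at most once more than the recommendation does. In the first stretch there is no excess. ■

*Proof of Theorem 4:* By (1) and Lemma 4, we may apply Lemma 5 with $\theta=y$, $\beta=\Gamma2^{-n}$, $V=\Gamma^2K$ and
$$\eta=\Gamma^{-1}\min\left\{2^{-n},\sqrt{\ln m/(KT)}\right\}.$$
This gives (4).

Now let $k\ge2$. The other shadows run repairs below $v$, so one of them can disagree with $v$ only if $v$ forwards. Thus $\xi=1$ exactly when the verdict on $v$ differs from every other verdict. In that case the verdict on $v$ reveals $y$. If $\xi=0$, then $\hat C=0$. Verdicts therefore suffice. ■

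It remains to derive the upper bound of Theorem 1. Put $\tau=T/\ln m$ and $\gamma=(d+u)/(2d+u)\ge\frac12$. If $\tau<1$, the trivial bound $T\le\sqrt{T\ln m}$ is enough. Otherwise, for $1\le N\le\sqrt\tau$, take $n=\lfloor\log_2N\rfloor+1$. Then $\Gamma\le(4+\log_2T)^d$, and (4) is at most
$$\Gamma\ln m\,\bigl(2N+4\sqrt{K\tau}+\tau/N\bigr).$$
For $N=\sqrt\tau$, the bracket is at most $7\sqrt{q^u\tau}$. For $N=\tau^{1-\gamma}$, we have $K\le2N^{u/d}$, and the bracket is at most $9\tau^\gamma$. Since $\tau^\gamma\ln m\le T^\gamma\sqrt{\ln m}$, the better of these choices proves Theorem 1.

## IV. Case Study and Variations

In this section, constants may depend on $d$, and $T\ge2$.

### A. Two Faulty Thresholds

Figure 2 specializes our results to $d=2$. Three shadows running $(b_1,b_2)$, $(a_1,b_2)$ and $(b_1,a_2)$ can certify that a packet's counts lie in a small rectangle. Away from the boundary, two shadows can confine only one of the counts.

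| Shadows | Feedback | Minimax regret |
|---|---|---|
| 1 | verdicts, as in CE3 | $\min\{q\sqrt T,\ T\}$ |
| 1 | verdicts and outputs | $\min\{q\sqrt T,\ T^{2/3}\}$ |
| 2 | either | $\min\{\sqrt{qT},\ T^{3/5}\}$ |
| 3 or more | either | $\sqrt T$ |

Fig. 2. **Regret with two faults,** up to factors polylogarithmic in $T$ and $q$.

The lower bound in the first row is Theorem 3. For the upper bound, run a uniformly random repair $v$ and put $\hat C(c)=m\,C(v)\mathbf 1[c=v]$. When $T\ge m\ln m$, Lemma 5 applies with $\theta=\beta=0$, $V=m$ and $\eta=\sqrt{\ln m/(mT)}$. It gives regret at most $4\sqrt{mT\ln m}$. For smaller $T$, the trivial bound $T$ suffices.

### B. Other Decision Rules

The monitor takes the conjunction of its tests. Linearly many shadows also suffice for every other way of combining them.

**Theorem 5** *Let the output under repair $c$ be $f(\mathbf 1[x_1<c_1],\dots,\mathbf 1[x_d<c_d])$, where $x\in Q$ and $f$ is a known Boolean function. A strategy that observes the outputs and verdicts of $2d$ shadows achieves regret $O((\log T)^d\sqrt{T\ln m})$.*

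*Proof:* We may assume that $f$ is not constant. Write $f(e)=\sum_Ff_F\prod_{i\in F}e_i$, with $F$ ranging over subsets of coordinates. The coefficients are integers with $|f_F|\le2^{|F|}$. Hence $L=\sum_{F\ne\emptyset}|f_F|$ lies between $1$ and $3^d$.

Thresholds $0$ and $q$ force a test to be false and true, respectively. If $f$ depends on test $i$, we can force the other tests to values at which test $i$ determines the output. One shadow then reveals any chosen comparison $x_i<a$.

Choose $F\neq\emptyset$ with probability $|f_F|/L$. Apply Lemma 4 in the coordinates of $F$, using the marginal of $p$, the value $u=0$ and the sign $(1-2y)\operatorname{sgn}f_F$. That experiment needs only $\xi=\prod_{i\in F}\mathbf 1[a_i\le x_i<b_i]$, which $2|F|$ comparisons determine. Multiply its estimate by $L$.

Lemma 5 now applies with $\theta=y+(1-2y)f_\emptyset$. It yields (4) with $K=1$ and with $\Gamma$ replaced by $L\Gamma$. Choosing $N=\sqrt\tau$ as above completes the proof. ■

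### C. Replaying Packets

Theorem 2 counts runs on the same packet, and its exclusion of replay is essential. One shadow that can store and replay two packets achieves regret $O((\log T)^d\sqrt{T\ln m})$ for the monitor.

To see this, divide time into blocks of $d+1$ rounds and store a uniformly random packet from each block. During the next block, run the $d+1$ repairs chosen by Probe on that packet, one per round. This simulates Probe on the sampled sequence. Its recommendation $\rho_j$ is independent of sample $j$, so its expected cost on block $j$ is $d+1$ times its expected cost on that sample. The same holds for every fixed repair.

In block $j$ we announce $\rho_{j-1}$, which is available by then, taking $\rho_0=\rho_1$. Each change of recommendation costs at most $d+1$ failures for this lag and one for deployment. The regret is therefore at most $d+2$ times the bound of Lemma 5 for the simulation, plus $d$ for an incomplete last block.

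## V. Conclusion

For a monitor with a fixed number $d$ of faulty thresholds, we have determined the regret of black-box repair for every number of shadows, up to polylogarithmic factors. The guarantee of CE3 is nearly optimal for the feedback it uses. With more runs per packet, the polynomial dependence on the repair space disappears one fault at a time, and it vanishes at $d+1$ runs.

Three questions remain open. Our bounds differ by a factor of order $(\log T)^d\sqrt{\ln m}$, which matters when $d$ grows. Probe stores $m$ weights, as CE3 does, so we have not reduced the cost of computation. We also do not know whether observing a deployed copy that is patched only on failure is worth a full shadow.

## References

[1] S. A. Seshia, "Autonomic reactive systems via online learning," in *Proc. ICAC*, 2007.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

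[3] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[4] O. Avner, S. Mannor, and O. Shamir, "Decoupling exploration and exploitation in multi-armed bandits," in *Proc. ICML*, 2012.

[5] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.

[6] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[7] P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh, "Non-stochastic CDF estimation using threshold queries," arXiv:2301.05682, 2023.

[8] M. Castiglioni, A. Lunghi, and A. Marchesi, "The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms," arXiv:2602.10868, 2026.

[9] J. L. Bentley, "Multidimensional divide-and-conquer," *Communications of the ACM*, vol. 23, no. 4, pp. 214–229, 1980.

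[10] S. Zuo, "Online learning with ordered experts (via two-point feedback)," arXiv:2611.07629, 2026.

[11] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

[12] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard, "Leveraging similarities in multi-armed bandits," arXiv:2606.23414, 2026.

[13] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," in *Proc. COLT*, 2010.

[14] T. Kocák, G. Neu, M. Valko, and R. Munos, "Efficient learning by implicit exploration in bandit problems with side observations," in *Proc. NIPS*, 2014.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, no. 3, pp. 291–307, 2005.

[16] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.
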